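# The backward flow of deterministic mean field games with control on the acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a deterministic mean field game with control on the acceleration, the agents follow the field $(v,-D_vu)$, where $(x,v)\in\mathbb R^N\times\mathbb R^N$ and $u$ is the value function. This field need not be one-sided Lipschitz. We ask whether it still generates a backward flow defined at every point, shocks included, as it does when the velocity is controlled. The cost of the acceleration is quadratic and the data are bounded in $C^2$.

For $N=1$ we prove that the backward flow exists and is unique. On sets of bounded velocity it has the modulus of continuity $\exp(-c\sqrt{\log(1/\delta)})$. This is optimal up to the value of $c$, so no Hölder estimate holds. For every $N\ge2$ we give smooth data for which the backward trajectories branch, for an open set of terminal points, and admit no continuous selection. In all dimensions, the optimal flow has a Lipschitz inverse on its image at each positive time.

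## 1. Introduction

Mean field games, introduced by Lasry and Lions [15], describe equilibria among a continuum of identical agents. Achdou, Mannucci, Marchi and Tchou [1] studied the deterministic games in which an agent with position $x$ and velocity $v$ chooses its acceleration (see also [8]). These games lead to the system

$$
\begin{cases}
-\partial_tu-v\cdot D_xu+\frac12|D_vu|^2-\frac12|v|^2-l(x,v)=F[m(t)](x,v),\\
\partial_tm+v\cdot D_xm-\operatorname{div}_v(m\,D_vu)=0,\\
m(0)=m_0,\qquad u(\cdot,T)=G[m(T)],
\end{cases}\tag{1.1}
$$

in $\mathbb R^{2N}\times(0,T)$. For regularizing couplings, it is proved in [1] that a solution exists and that $u$ is semi-concave in $z=(x,v)$. Moreover, $m$ is the image of $m_0$ by the flow of $x'=v$, $v'=-D_vu$.

When the velocity is controlled, the drift is $-Du$, and semi-concavity makes it one-sided Lipschitz. It then generates a unique Lipschitz *backward* flow, which inverts the optimal flow and is also defined on the shocks of $u$; see [10, Lemma 4.13] and [16]. The authors of [1] point out that this contraction argument is lost for (1.1), and they bypass it with the superposition principle.

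We ask whether the backward flow itself survives. Since $D_vu$ is discontinuous, the dynamics is understood in Filippov's sense:

$$x'=v,\qquad v'\in-D_v^+u(x,v,t).\tag{1.2}$$

The problem has three particular features.

1. Semi-concavity controls the increments of $D_xu$ and $D_vu$ jointly, but only $D_vu$ enters (1.2).
2. The function $u$ can be differentiable in $v$ at a point where it is not differentiable in $x$ (the two notions are distinguished in [1, Lemma 3.4]). Backward trajectories fall on a shock along the $v$ direction, and near such a point this projection is arbitrarily oblique.
3. The Hamiltonian is quadratic, but degenerate.

Solutions of inclusions like (1.2) are called generalized characteristics. They were introduced by Dafermos [12] for conservation laws and by Albano and Cannarsa [2] for Hamilton–Jacobi equations. Uniqueness is classical in one space dimension and for positive definite quadratic Hamiltonians [5, 9], and it can fail for non-quadratic ones [18]. A more restrictive notion was proposed by Khanin and Sobolevski [14]. For it, Cannarsa and Cheng [6] proved local uniqueness for stationary equations in the plane, at non-critical points. See [7, 11] for recent developments. These uniqueness results require strict convexity of the Hamiltonian, and we know of no earlier result deciding uniqueness for (1.2).

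We show that the answer depends on the dimension. For $N\ge2$, backward uniqueness can fail, although the Hamiltonian is quadratic and the data are smooth. For $N=1$ it holds for all $C^2$-bounded data, and we find the optimal modulus of continuity, which is weaker than every Hölder modulus.

The proof for $N=1$ replaces the contraction of distances by the contraction of a measure: the length of the shock curves divided by the jump of the gradient. This measure is exactly monotone for a scheme of front tracking and splitting type (see [13] for such schemes). Uniqueness follows from this monotonicity, and the sharp modulus follows from an analysis of the case of near equality.

Section 2 states the assumptions and results. Section 3 deals with the optimal control problem and reduces the case $N=1$ to a planar problem, which is solved in Section 4. Section 5 contains the two examples, and Section 6 completes the proofs.

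## 2. Assumptions and main results

Given a solution of (1.1), put $\ell(z,t)=l(z)+F[m(t)](z)$ and $g=G[m(T)]$. The hypotheses of [1] imply the following ones, which are all that we use.

**Assumptions (H)**

- (H1) The function $\ell$ is continuous on $\mathbb R^{2N}\times[0,T]$.
- (H2) The functions $\ell(\cdot,t)$ and $g$ are of class $C^2$, and $\|\ell(\cdot,t)\|_{C^2}+\|g\|_{C^2}\le C_0$ for all $t$.

The value function is

$$u(z,t)=\min\Big\{\int_t^T\Big(\tfrac12|v'|^2+\tfrac12|v|^2+\ell(x,v,s)\Big)ds+g(x(T),v(T))\ :\ x'=v,\ (x,v)(t)=z\Big\}.$$

Let $D^+u$ be its superdifferential in $z$, and let $D_v^+u$ be the projection of $D^+u$ on the $v$ variables.

**Definition 2.1.** A *characteristic* is an absolutely continuous curve that satisfies (1.2) almost everywhere.

**Theorem 2.1.** Let $N=1$ and assume (H).

1. For every $(z,t)$, exactly one characteristic on $[0,t]$ takes the value $z$ at time $t$. We denote it by $s\mapsto\Psi_{s,t}(z)$.
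2. For every $V>0$ there are $C,c>0$, depending only on $T,C_0,V$, such that
$$|\Psi_{s,t}(z)-\Psi_{s,t}(z')|\le C\exp\Big(-c\sqrt{\log(1/\delta)}\Big)$$
whenever $0\le s\le t\le T$, $|v|,|v'|\le V$ and $|z-z'|\le\delta\le\frac12$.
3. There are smooth data $\ell=\ell(v)$ and $g$ satisfying (H), and a constant $C$, with the following property. For every small $\delta$ there are $z,z'$ with $|v|,|v'|\le1$, $|z-z'|\le\delta$ and
$$|\Psi_{0,T/2}(z)-\Psi_{0,T/2}(z')|\ge\exp\Big(-C\sqrt{\log(1/\delta)}\Big).$$

**Theorem 2.2.** Let $N\ge2$ and $\ell=0$. There is a smooth $g$, constant outside a compact set, with the following properties.

1. Every point of a nonempty open set $\mathcal O$ is the value at time $T$ of a continuum of characteristics.
2. For some $0<s<t<T$, no continuous map assigns to each $z$ the value at time $s$ of a characteristic passing through $z$ at time $t$.

Neither phenomenon occurs along optimal trajectories.

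**Proposition 2.1.** Let $N\ge1$ and assume (H). If $z_1,z_2$ are optimal trajectories starting at time $0$, then
$$|z_1(s)-z_2(s)|\le\frac Ct\,|z_1(t)-z_2(t)|\qquad\text{for }0\le s\le t\le T,\ t>0,$$
where $C$ depends only on $T,C_0,N$.

We give two applications. A *relaxed solution* of the continuity equation is a narrowly continuous curve of probability measures $\nu_t$, supported in a fixed compact set, such that
$$\partial_t\nu+v\cdot D_x\nu-\operatorname{div}_v(\beta\nu)=0$$
in the sense of distributions, for some Borel field $\beta$ with $\beta\in D_v^+u$ a.e. for $\nu_t\,dt$.

Next, let $u^\sigma$ be the approximation of $u$ with viscosity $\sigma\Delta_{x,v}$ used in [1, Section 4.1], for fixed $\ell$ and $g$. For $s\le t<T$, let $\Psi^\sigma_{s,t}$ be the inverse of the flow of
$$d(X,V)=(V,-D_vu^\sigma)\,dt+\sqrt{2\sigma}\,dB,$$
solved along a fixed continuous path $B$.

**Corollary 2.1.**

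1. Let $N=1$ and assume (H). Every compactly supported probability measure $\nu_T$ is the terminal value of exactly one relaxed solution, namely $\nu_t=(\Psi_{t,T})_\#\nu_T$. Moreover, $\Psi^\sigma_{s,t}\to\Psi_{s,t}$ locally uniformly as $\sigma\to0$.
2. For the data of Theorem 2.2, every $\nu_T$ with compact support in $\mathcal O$ is the terminal value of infinitely many relaxed solutions. For the times $s,t$ of that theorem, $\Psi^\sigma_{s,t}$ does not converge locally uniformly along any sequence $\sigma\to0$.

## 3. The optimal control problem

We recall the following facts from [1, Section 3]. The function $u$ is locally Lipschitz and uniformly semi-concave in $z$, and $|D_vu|\le C(1+|v|)$. Optimal trajectories exist, and their velocities are bounded by $C(1+|v|)$. Each of them has a costate $p$ with

$$x'=v,\qquad v'=p_v,\qquad p_x'=D_x\ell,\qquad p_v'=-p_x+v+D_v\ell.\tag{3.1}$$

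With the control frozen after time $s$, the cost is a $C^2$ function of $z(s)$. It touches $u(\cdot,s)$ from above and has gradient $-p(s)$. Hence $-p(s)\in D^+u(z(s),s)$, and optimal trajectories are characteristics.

The right-hand side of (1.2) has convex compact values, closed graph and linear growth. So characteristics exist through every point, in both time directions [4].

We shall often use the following *closure property*. If uniformly semi-concave functions converge locally uniformly, then limits of their supergradients are supergradients of the limit. Consequently, uniform limits of solutions of the corresponding inclusions solve the limit inclusion [4, Section 1.4].

*Proof of Proposition 2.1.* The argument is in the spirit of Mather's graph theorem [17]. Write $z_1-z_2=\zeta=(\xi,\xi')$, and let $q$ be the difference of the costates. On an interval $[s,t]$ of length $h\le1$, let $d$ be the value of $|\xi|/h+|\xi'|$ at $t$ and let $A$ be its maximum. Put $e^2=h\int_s^t|q_v|^2$. Since $\xi''=q_v$, we have $A\le2(d+e)$.

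By (3.1), $q_v(\sigma)=q_v(t)+(t-\sigma)q_x(t)+O(hA)$. Therefore
$$|q_v(t)|+h|q_x(t)|\le C(e/h+hA).$$
Also $(q\cdot\zeta)'=|q_v|^2+O(A^2)$, and $q(s)\cdot\zeta(s)\ge-CA^2$ by semi-concavity. Integrating, we get
$$e^2\le C(e+h^2A)\,d+ChA^2.$$
If $h$ is below a fixed constant $h_*$, this gives $A\le Cd\le C|\zeta(t)|/h$. To conclude, divide $[0,t]$ into $\lceil t/h_*\rceil$ equal intervals. ∎

**Reduction of the case $N=1$.** We reverse time by setting $w(x,v,t)=u(x,-v,T-t)$. Then $w(z,t)$ is the minimum of
$$w(z(0),0)+\int_0^t\big(\tfrac12\beta^2+\tilde\ell\,\big)$$
over the curves $x'=v$, $v'=\beta$ ending at $z$, where $\tilde\ell=\frac12v^2+\ell(x,-v,T-t)$. Backward characteristics become forward solutions of $\beta\in D_v^+w$.

Put $\lambda(t)=C_1e^{2t}$ and $\beta=\alpha+\lambda v$. Then
$$\tfrac12\beta^2+\tilde\ell-\tfrac{d}{dt}\big(\tfrac12\lambda|z|^2\big)=\tfrac12\alpha^2+f,\qquad f:=\tilde\ell-\lambda(|z|^2+xv)-\tfrac12\lambda^2v^2.$$
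For large $C_1$, both $f$ and $W_0:=w(\cdot,0)-\frac12C_1|z|^2$ are strongly concave in $z$.

Write $z=E(t)y$, where $E(0)=I$ and $E'=\begin{pmatrix}0&1\\0&\lambda\end{pmatrix}E$. The dynamics becomes $y'=\alpha b$ with $b=E^{-1}e_2$, and $b\wedge b'=1/\det E\ne0$. As a function of $y$, $W=w-\frac12\lambda|z|^2$ satisfies

$$W(y,t)=\min\Big\{W_0(\gamma(0))+\int_0^t\big(\tfrac12\alpha^2+f(\gamma,s)\big)ds\ :\ \gamma'=\alpha b,\ \gamma(t)=y\Big\}.\tag{3.2}$$

It is concave in $y$, being an infimum of concave functions. If $\partial W$ denotes its superdifferential, the characteristics are the solutions of

$$\gamma'=\alpha b,\qquad\alpha\in b(t)\cdot\partial W(\gamma,t).\tag{3.3}$$

Finally, we may assume that $W_0$ and $f$ are globally Lipschitz. Indeed, replace each of these functions $\phi$ by $\sup_{y'}(\phi(y')-K|y-y'|)$. This majorant is concave and $K$-Lipschitz, and it has the same $C^{1,1}$ bound as $\phi$. It equals $\phi$ where $|\nabla\phi|\le K$. For large $K$, the function $W$ is therefore unchanged on any prescribed ball.

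## 4. The planar problem

In this section we assume that:

- $b\in C^2([0,T];\mathbb R^2)$ and $b\wedge b'\neq0$;
- $W_0$ is concave and Lipschitz;
- $f$ is continuous and concave in $y$, and $f$ and $\nabla f$ are Lipschitz in $y$, uniformly in $t$.

The constants depend only on $T$, $b$ and these Lipschitz bounds. Here "characteristic" means a solution of (3.3), with $W$ given by (3.2).

**Theorem 4.1.** Exactly one characteristic on $[s,T]$ starts from a given point at time $s$. Two characteristics at distance at most $\delta\le\frac12$ at time $s$ remain at distance at most $C\exp(-c\sqrt{\log(1/\delta)})$.

Since $T$ can be replaced by any earlier time, it is enough to compare characteristics at time $T$.

### 4.1. A front tracking scheme

A *polyhedral* function is the minimum of finitely many affine functions, called its *pieces*. Let $\tau=T/n$ and $t_j=j\tau$. Choose equi-Lipschitz polyhedral functions $W_0^n$ and $f_j^n$ within $1/n$ of $W_0$ and $f(\cdot,t_j)$ on the ball of radius $n$. The supergradients of $f_j^n$ are then $\nabla f(\cdot,t_j)+o(1)$, uniformly on bounded sets.

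We define $W^n$ by induction, starting from $W_0^n$. Given $W^n(\cdot,t_j)$, choose $b_j$ with $|b_j-b(t_j)|\le\tau^2$ such that $p\mapsto b_j\cdot p$ is injective on the gradients of the pieces. On $[t_j,t_{j+1})$, put $b^n=b_j$ and let each piece evolve by

$$\partial_t\varphi=-\tfrac12(b^n\cdot\nabla\varphi)^2.\tag{4.1}$$

At time $t_{j+1}$, add $\tau f^n_{j+1}$. The new pieces are the sums of an old piece and a piece of $\tau f^n_{j+1}$.

By the Hopf–Lax formula, $W^n$ is given by (3.2) with $W_0^n$, $b^n$ and a Riemann sum in place of $W_0$, $b$ and $\int f$. In both problems, truncating $\alpha$ at a fixed large level lowers the cost. For bounded controls, the two costs differ by $o(1)$. Hence $W^n\to W$ locally uniformly.

Let $a^+$ and $a^-$ be the maximum and the minimum of $b^n\cdot\partial W^n(y,t)$, and put $r=(a^+-a^-)/2$. A *trajectory* is a solution of $y'=\alpha b^n$ with $\alpha=(a^++a^-)/2$.

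Suppose that $\varphi$ is affine and solves (4.1), and put $a=b^n\cdot\nabla\varphi$. Along a trajectory, $\frac{d}{dt}\varphi=\frac12\alpha^2-\frac12(a-\alpha)^2$. So the two pieces that realize $a^\pm$ stay active until a piece with $|a-\alpha|>r$ becomes active. Trajectories therefore exist. Within a time step, $a^+$ can only jump up and $a^-$ can only jump down, finitely many times, and

$$\frac{d}{dt}(\varphi-W^n)(y(t),t)=-\tfrac12(a-a^+)(a-a^-).\tag{4.2}$$

Within a step, trajectories move on lines parallel to $b_j$, on which $b_j\cdot\partial W^n$ is monotone. Thus they are unique and define a continuous forward flow $\Phi^n_{t,s}$. By the closure property, their limits as $n\to\infty$ are characteristics.

**Lemma 4.1.** Along a trajectory $y$, choose $g_j\in\partial f_j^n(y(t_j))$ and put $\pi(t)=\tau\sum_{t_j\le t}g_j$. Let $\varphi\ge W^n(\cdot,s)$ be affine with gradient $p$, and put $a(t)=b^n(t)\cdot(p+\pi(t)-\pi(s))$. Then, for $t\ge s$,
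$$\int_s^t\big((a-\alpha)^2-r^2\big)=\int_s^t(a-a^+)(a-a^-)\le2\big(\varphi(y(s))-W^n(y(s),s)\big).$$

*Proof.* Let $\varphi$ evolve by (4.1). At each $t_j$, add the affine function with gradient $\tau g_j$ that touches $\tau f_j^n$ at $y(t_j)$. Then $\varphi$ stays above $W^n$, and $\varphi-W^n$ is continuous along $y$. Integrate (4.2). ∎

Let $\Sigma_t$ be the set where $W^n(\cdot,t)$ is not differentiable. It consists of finitely many edges and vertices. Our main tool is the measure

$$\mu_t=\frac{\mathcal H^1|_{\Sigma_t}}{|[\nabla W^n]|},$$

where $[\nabla W^n]$ is the jump of the gradient across an edge.

For a compact set $\Gamma$ at time $s$, write $\Gamma_t=\Phi^n_{t,s}(\Gamma)$. Put $L^n(t)=\mu_t(\Gamma_t)$ if $\Gamma_t\subset\Sigma_t$, and $L^n(t)=\infty$ otherwise. Let $X^n(t)$ and $R^n(t)$ be the diameters of $b^n\wedge\Gamma_t$ and $b^n\cdot\partial W^n(\Gamma_t,t)$.

The *loss* $J(I)$ of a trajectory in $\Sigma$ is the sum of $\log\big(r(t+)/r(t-)\big)$ over the times $t\in I$ other than the grid times $t_j$.

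**Lemma 4.2.** Let $I=[t,t']\subset[s,T]$.

1. The function $L^n$ is nonincreasing. If $L^n(t)<\infty$ and $L^n(t')>e^{-c}L^n(t)$, then some trajectory from $\Gamma$ has $J(I)\le c$ and avoids the vertices at the grid times in $I$.
2. If $\Gamma$ is connected and $L^n(t)<\infty$, then
$$\operatorname{diam}\Gamma_t\le L^n(t)\operatorname{diam}\partial W^n(\Gamma_t,t),\qquad X^n(t)\le L^n(t)R^n(t).$$
3. If $\int_Ir^2\ge e>0$ along every trajectory from $\Gamma$, then
$$e\,L^n(t')\le\tfrac14\int_IX^nR^n.$$

*Proof.* By the choice of $b_j$, we have $\Sigma_t=\{r>0\}$. An edge is orthogonal to the jump of the gradient. So, in the coordinate $\xi=b^n\wedge y$,

$$d\mu_t=\frac{|d\xi|}{2r}.\tag{4.3}$$

Within a step, $\xi$ is constant and $r$ is nondecreasing along trajectories. At a grid time a concave function is added, so $\Sigma$ grows and the jumps of the gradient do not decrease. Hence the flow preserves $\Sigma$ and does not increase $\mu$.

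More precisely, split a subset of $\Sigma_t$ into finitely many parts, according to the sequence of pieces met by the trajectories. The measure of each part is multiplied by at most $e^{-J}$. The trajectories that meet a vertex at a grid time have only finitely many endpoints. This proves point 1.

Point 2 follows from (4.3) and from $\operatorname{diam}\Gamma_t\le\mathcal H^1(\Gamma_t)$.

For point 3, every trajectory enters $\Sigma$, so $\Gamma_{t'}\subset\Sigma_{t'}$. For $y\in\Gamma_{t'}$ and $\sigma\in I$, let $\hat r(y,\sigma)$ be the maximum of $r(\cdot,\sigma)$ over the preimages of $y$ in $\Gamma_\sigma$. This function is upper semicontinuous within each step, and $\int_I\hat r(y,\sigma)^2d\sigma\ge e$. Applying the monotonicity of $\mu$ to the sets $\Gamma_\sigma\cap\{r\ge\lambda\}$, $\lambda>0$, gives
$$\int_{\Gamma_{t'}}\hat r^2\,d\mu_{t'}\le\int_{\Gamma_\sigma}r^2\,d\mu_\sigma=\frac14\int\sum(a^+-a^-)\,d\xi\le\frac14X^n(\sigma)R^n(\sigma).$$
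Here the sum runs over the points of $\Gamma_\sigma\cap\Sigma_\sigma$ with coordinate $\xi$. By concavity, their intervals $(a^-,a^+)$ are disjoint. Now integrate in $\sigma$. ∎

### 4.2. Uniqueness of the characteristics

Let $Y$ be a compact set at time $s$. Let $Y_t$ be the compact set reached at time $t$ by all the characteristics from $Y$, and put $P_t=\partial W(Y_t,t)$. Define
$$D(t)=\operatorname{diam}Y_t,\qquad X(t)=\operatorname{diam}(b(t)\wedge Y_t),\qquad R(t)=\operatorname{diam}(b(t)\cdot P_t).$$
At time scale $h$, the sizes of $Y_t$ and $P_t$ are measured by
$$d(t,h)=D(t)+X(t)/h,\qquad\rho(t,h)=R(t)+h\operatorname{diam}P_t.$$
The functions $R$ and $\rho$ are bounded and upper semicontinuous in $t$. From (3.3), for $t\le t'$,

$$D(t')\le D(t)+C\int_t^{t'}R,\qquad X(t')\le X(t)+C\int_t^{t'}D.\tag{4.4}$$

Since $b\wedge b'\ne0$, Taylor's formula gives $h_0\in(0,1]$ such that

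$$\int_t^{t+h}(b\cdot p)^2\ge ch\big(|b(t)\cdot p|+h|p|\big)^2\qquad(p\in\mathbb R^2,\ h\le h_0).\tag{4.5}$$

All time scales below are at most $h_0$.

Let $\Gamma^n$ be compact connected sets at time $s$ such that $\sup_{\Gamma^n}\operatorname{dist}(\cdot,Y)\to0$, and put $L(t)=\limsup_nL^n(t)$. The function $L$ is nonincreasing. By the closure property, $\limsup X^n\le X$ and $\limsup R^n\le R$. Together with Lemma 4.2, we also obtain

$$\limsup_n\operatorname{diam}\Gamma^n_T\le\min\{D(T),\,CL(T)\}.\tag{4.6}$$

For a small $\varepsilon$, fixed in the next proof, we call $(t,h)$ *collapsing* if $d(t,h)<\varepsilon h\rho(t,h)$.

**Lemma 4.3.**

1. If $d(t,h)\le\varepsilon h\rho(t,h)$ and $t+h\le T$, then
$$\liminf_n\ \inf\int_t^{t+h}r^2\ge ch\rho(t,h)^2,$$
where the infimum is over the trajectories from $\Gamma^n$.
2. If $(t,h)$ is collapsing and $t+2h\le T$, then $L(t+2h)\le Ch^2$.
3. If $(\sigma,h)$ is not collapsing for any $\sigma\in[t,t']$, then $d(t',h)\le e^{C(t'-t)/h}d(t,h)$.

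*Proof.* 1. Write $\rho=\rho(t,h)$ and $d=d(t,h)$. Choose $p_i\in\partial W(y_i,t)$ with $y_i\in Y_t$, $i=1,2$, such that
$$|b(t)\cdot(p_1-p_2)|+h|p_1-p_2|\ge\rho/2.$$
For $y\in Y_t$ and $p\in\partial W(y,t)$, concavity gives
$$W(y_i,t)+p_i\cdot(y-y_i)-W(y,t)\le(p_i-p)\cdot(y-y_i)\le C(RD+X\operatorname{diam}P_t)\le C\rho d.$$

Each $(y_i,p_i)$ is a limit of points of the graph of $\partial W^n(\cdot,t)$. To see this, maximize $W^n(y,t)-p_i\cdot y-|y-y_i|^2$. Apply Lemma 4.1 to the two corresponding supporting affine functions and add the inequalities. With (4.5), this yields
$$\liminf_n\ \inf\int_t^{t+h}r^2\ge\frac14\int_t^{t+h}\big(b\cdot(p_1-p_2)\big)^2-C\rho d\ge ch\rho^2-C\rho d.$$
We fix $\varepsilon$ so that the last term is absorbed.

2. Let $M$ be a large constant. Let $t'$ maximize $\rho(\sigma,h)e^{-M(\sigma-t)/h}$ over $[t,t+h]$, and put $\rho'=\rho(t',h)$.

Suppose first that $\rho'\ge M\rho(t,h)$. On $[t,t']$ we have $R(\sigma)\le\rho'e^{-M(t'-\sigma)/h}$. So (4.4) gives
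$$d(t',h/2)\le C\big(d(t,h)+h\rho'/M\big)\le Ch\rho'/M,\qquad\rho(t',h/2)\ge\rho'/2\ge2\rho(t,h).$$
For large $M$, the pair $(t',h/2)$ is collapsing, and $t'+h\le t+2h$. We replace $(t,h)$ by this pair. Since $\rho$ is bounded, this can happen only finitely many times.

We may thus assume that $\rho'<M\rho$, where $\rho=\rho(t,h)$. On $[t,t+h]$ we then have $R\le Me^M\rho$, and $X\le Ch^2\rho$ by (4.4). Point 1, Lemma 4.2(3) and Fatou's lemma give $h\rho^2L(t+h)\le Ch^3\rho^2$.

3. Here $R\le d/(\varepsilon h)$. Apply Gronwall's lemma to (4.4). ∎

*Proof of uniqueness in Theorem 4.1.* Suppose that $\operatorname{diam}Y\le\delta$, and fix $h$. Either $(t,h)$ is collapsing for some $t\le T-2h$, or Lemma 4.3(3) applies up to time $T-2h$. Since characteristics have bounded speed, (4.6) gives in both cases

$$\limsup_n\operatorname{diam}\Gamma^n_T\le C\big(h+\delta h^{-1}e^{C/h}\big).\tag{4.7}$$

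Let $\gamma$ be a characteristic on $[s_0,T]$. Put
$$\phi_n(s)=\Phi^n_{T,s}(\gamma(s)),\qquad\psi(s,t)=\limsup_n|\phi_n(t)-\phi_n(s)|.$$
The function $\psi$ satisfies the triangle inequality.

Fix $s<t$ and take $Y=\{\gamma(s)\}$. The sets $\{\Phi^n_{t,\sigma}(\gamma(\sigma)):s\le\sigma\le t\}$ are compact and connected. Their limit points lie in $Y_t$, and their images at time $T$ contain $\phi_n(s)$ and $\phi_n(t)$. We apply the preceding estimates to these sets and to $Y_t$, with initial time $t$. Since $D(t)\le C(t-s)$, (4.7) shows that $\psi(s,t)\to0$ uniformly as $t-s\to0$.

Next, fix $s<T$ and a small $\theta>0$, and put $R^*=\sup_{(s,s+\theta]}R$. If $R^*=0$, then $Y_t$ is a point and $\psi(s,t)=0$ for $t\le s+\theta$, by (4.7). Otherwise, choose $t\in(s,s+\theta]$ with $R(t)\ge R^*/2$. By (4.4),
$$D(t)\le C(t-s)R^*,\qquad X(t)\le C(t-s)^2R^*.$$
Hence $(t,M(t-s))$ is collapsing for a fixed large $M$. By Lemma 4.3(2) and (4.6), $\psi(s,t)\le C(t-s)^2$.

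The continuous function $\psi(s_0,\cdot)$ therefore has nonpositive lower right Dini derivative everywhere, so it vanishes. Thus $\gamma(T)=\lim_n\Phi^n_{T,s_0}(\gamma(s_0))$, which depends only on $\gamma(s_0)$. ∎

### 4.3. The modulus of continuity

From now on $Y$ is a segment and $\Gamma^n=Y$. By uniqueness, $\Gamma^n_t\to Y_t$ in the Hausdorff distance. When $L(t)<\infty$, Lemma 4.2(2) gives

$$d(t,H)\le L(t)\rho(t,H)/H.\tag{4.8}$$

The next lemma says that, if $L$ is nearly constant, the strength of the shock is nearly affine in time as long as it does not vanish.

**Lemma 4.4.** For every $\eta>0$ there is $c_0\in(0,h_0]$ with the following property. Let $H\le c_0$, $\Lambda>0$ and $I=[t,t+3H]$. Assume that
$$0<L(t)<\infty,\qquad L(t+3H)\ge e^{-c_0}L(t),\qquad R\le\Lambda H\ \text{ on }[t,t+4H]\subset[s,T].$$
Then, along a subsequence, there are trajectories $y^n$ from $Y$ whose functions $r^n$ converge pointwise on $I$ to a function $r$ with these properties:

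- $r$ is continuous at its zeros, and $\{r>0\}$ is open in $I$;
- for each component of $\{r>0\}$ there is a number $\kappa$ such that, for $\sigma,\sigma'$ in its closure,
$$|r(\sigma')-r(\sigma)-\kappa(\sigma'-\sigma)|\le\eta\big(\Lambda|\sigma'-\sigma|+r(\sigma)+r(\sigma')\big).\tag{4.9}$$

*Proof.* Below, $o(1)$ refers to $n\to\infty$.

*Step 1: choice of the trajectories.* By Lemma 4.2(1), for infinitely many $n$ there is a trajectory $y^n$ that lies in $\Sigma$ on $I$, avoids the vertices at grid times, and has $J(I)\le2c_0$.

Let $p^\pm$ be the supergradients realizing $a^\pm$ along $y^n$. Add a constant to $\pi$ so that $\pi(t)=p^+(t)$, and put $q^\pm=p^\pm-\pi$. For $\sigma\in I$, apply Lemma 4.1 to $p^+(t)$ and to $p^\pm(\sigma)$. For large $n$,
$$\int_{t+3H}^{t+4H}\big(b^n\cdot q^\pm(\sigma)\big)^2\le4\int_t^{t+4H}(r^n)^2\le CH^3\Lambda^2.$$
So $|q^\pm|\le C\Lambda$ on $I$, by (4.5).

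At a grid time, the pair $\{q^+,q^-\}$ moves by $o(\tau)$, and $b^n$ moves by $\tau b'+o(\tau)$. At other times, $b^n\cdot q^\pm$ change only by jumps. Their total size over an interval $I'$ is at most $2J(I')\sup_{I'}r^n$. For small $c_0$, it follows that $r^n$ has uniformly bounded variation and

$$|r^n(\sigma')-r^n(\sigma)|\le C\Lambda|\sigma'-\sigma|+Cc_0r^n(\sigma)+o(1)\qquad(\sigma,\sigma'\in I).\tag{4.10}$$

Helly's theorem gives the limit $r$, and (4.10) gives its first property.

*Step 2: two inequalities for the slope.* Put $\lambda=\sqrt{c_0}$ and fix a compact interval in $\{r>0\}$. Cut it into consecutive intervals $I_i=[s_i,s_{i+1}]$ of length
$$h_i=\lambda r_i/\Lambda,\qquad r_i=r(s_i),$$
leaving aside a shorter remainder. Their number is finite and does not depend on $n$.

Let $I_i^*$ be the union of $I_{i-2},\dots,I_{i+2}$, omitting those that do not exist, and put $J_i=J(I_i^*)$. By (4.10), $r^n=r_i(1+O(\lambda))$ on $I_i^*$ for large $n$. In particular, the labels $\pm$ are not exchanged at grid times.

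Put $k(\sigma)=b'(\sigma)\cdot q^+(t_j)$, where $t_j$ is the first grid time not before $\sigma$. Then $|k|\le C\Lambda$. By Step 1, the increments of $b^n\cdot q^+$ equal $\int k$, plus the jumps, plus $o(1)$.

Fix $\sigma\in I_i$, with its grid time $t_j$. Let $\varphi$ be a piece of $W^n(\cdot,t_j)$ that is active at $y^n(t_j)$ and has gradient $p^+(t_j)$. After $t_j$, define $a$ from $\varphi$ as in Lemma 4.1. Before $t_j$, let $\varphi$ denote the pieces from which it was built, and put $a=b^n\cdot\nabla\varphi$.

Along $y^n$, the gap $\varphi-W^n$ is nonnegative, has nonnegative jumps at grid times, and vanishes at $t_j$. So (4.2) and Lemma 4.1 give

$$\int_{\sigma_-}^{t_j}(a-a^+)(a-a^-)\ge0,\qquad\int_{t_j}^{\sigma_+}(a-a^+)(a-a^-)\le0\qquad(\sigma_-\le t_j\le\sigma_+).\tag{4.11}$$

To estimate $a$ before $t_j$, let $\zeta'=ab^n$ with $\zeta(t_j)=y^n(t_j)$. By the Hopf–Lax formula, the gap $\varphi-W^n$ is nondecreasing along $\zeta$, so it vanishes along $\zeta$. Hence, at each earlier grid time $t_l$, the piece of $f_l^n$ added to $\varphi$ is active at $\zeta(t_l)$. Its gradient is $g_l+O(|\zeta-y^n|)+o(1)$. Since $(\zeta-y^n)'=(a-\alpha)b^n$, Gronwall's lemma gives
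$$\nabla\varphi-\pi=q^+(t_j)+O(r_ih_i^2)+o(1)\qquad\text{on }I_i^*\text{ before }t_j.$$

Now expand $b$ around $\sigma$ and use $r_i\le\Lambda$. For $\sigma'\in I_i^*$ we obtain

$$(a-a^+)(\sigma')=\int_\sigma^{\sigma'}\big(k(\sigma)-k\big)+O(h_ie_i),\qquad e_i:=\Lambda(J_i/\lambda+h_i)+o(1).\tag{4.12}$$

In particular, $r_i\le a-a^-\le3r_i$ on $I_i^*$. Also $\sum_ie_i\le C\Lambda\lambda$ for large $n$.

Insert (4.12) in (4.11) and exchange the order of integration. This gives

$$k(\sigma)\le\int k\,d\nu+Ce_i,\tag{4.13}$$

where the probability measure $\nu$ can be taken of each of the following three types, whenever the intervals involved exist:

- (a) $\nu$ is carried by $I_{i-1}\cup I_i$, and $\nu(I_{i-1})\ge c$. Take $\sigma_-=s_{i-1}$.
- (b) $\nu$ is carried by $I_i\cup I_{i+1}$, and $\nu(I_{i+1})\ge c$. Take $\sigma_+=s_{i+2}$.
- (c) $\nu$ is carried by $I_{i-2}\cup I_{i-1}\cup I_i$, with density at least $c/h_i$ on $I_{i-1}$. Take $\sigma_-=s_{i-2}$.

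*Step 3: summation.* Put $M_i=\sup_{I_i}k$. Types (a) and (b) give
$$M_i\le M_{i-1}+Ce_i,\qquad M_i\le M_{i+1}+Ce_i.$$
So all the $M_i$ lie within $C\Lambda\lambda$ of one number $\kappa^+$. Now use type (c), with $k(\sigma)$ close to $M_i$. It shows that the mean of $|k-\kappa^+|$ is at most $C\Lambda\lambda$ on each interval other than the first and the last.

For $\sigma<\sigma'$ in our compact interval, it follows that
$$\int_\sigma^{\sigma'}|k-\kappa^+|\le C\lambda\big(\Lambda(\sigma'-\sigma)+r(\sigma)+r(\sigma')\big).$$
The last two terms account for the boundedly many intervals next to $\sigma$ and $\sigma'$. By (4.10), the jumps satisfy the same bound.

The same argument applies to $q^-$. Since $2r^n=b^n\cdot(q^+-q^-)$, we obtain (4.9) for $r^n$, with $C\lambda$ in place of $\eta$, up to $o(1)$. Finally, let $n\to\infty$ and exhaust the component, taking subsequences of the bounded numbers $\kappa$. ∎

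A *stage* is an open interval $S\subset(s,T)$ on which
$$e^{-c_0}\varepsilon h^2\le L\le\varepsilon h^2\qquad\text{for some }0<h\le c_0.$$
By Lemma 4.3(2), there is $c_1\le\frac12$, independent of $c_0$, such that

$$(t,H)\text{ is not collapsing if }H\le c_1h\text{ and }t,\,t+2H\in S.\tag{4.14}$$

Put $\bar R(t,H)=\max_{[t,t+H]}R$.

**Lemma 4.5.** There are constants $M$ and $c_0$ such that, in every stage,
$$\bar R(t+H,H)\le M\bar R(t,H)\qquad\text{if }h\le H\le c_0\text{ and }[t,t+6H]\subset S.$$

*Proof.* In this proof, $c$ and $C$ depend neither on $M$ nor on $c_0$. By (4.8), Lemma 4.3(1) applies in $S$ at all scales $H\ge h$. In particular, $\rho(t,h)\le C\bar R(t,h)$.

If $t\le t'\le t+8h$ and $[t,t'+h]\subset S$, then (4.14), Lemma 4.3(3) and (4.8) give

$$R(t')\le Cd(t',c_1h)/h\le Cd(t,h)/h\le C\rho(t,h).\tag{4.15}$$

So the assertion holds for $H\le4h$ if $M$ is large.

Suppose that it fails for some $(t,H)$. If it also fails for one of the pairs $(t+iH/2,H/2)$, $3\le i\le6$, pass to that pair. After finitely many steps, we may assume that $H>4h$ and that it holds for these four pairs. Writing $\bar R(t+H,H)=\beta H$, we have
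$$R\le\beta H/M\ \text{ on }[t,t+H],\qquad R\le M^4\beta H\ \text{ on }[t,t+4H].$$

Apply Lemma 4.4 with $\Lambda=M^4\beta$ and $\eta=M^{-5}$. This fixes $c_0$, and $\eta\Lambda=\beta/M$. We have $r\le R$. By Lemma 4.3(1), $r(\sigma_1)\ge c\beta H$ for some $\sigma_1\in[t+H,t+3H]$.

Let $\sigma_0$ be the left endpoint of the component of $\{r>0\}$ that contains $\sigma_1$. Suppose that $\sigma_0<t+H/2$. Then (4.9) on $[t+H/2,t+H]$ gives $|\kappa|\le C\beta/M$. Hence $r(\sigma_1)\le C\beta H/M$, which is false for large $M$.

So $\sigma_0\ge t+H/2$ and $r(\sigma_0)=0$. Now (4.9) gives $\kappa\ge c\beta$, and then

$$r(t')\ge c\beta h\qquad\text{at }t'=\min\{\sigma_0+h,\sigma_1\}.\tag{4.16}$$

Consider a component that meets $[\sigma_0-h,\sigma_0)$. Its right endpoint is a zero of $r$. Either its left endpoint is also a zero, or it contains $[t,t+H/4]$. In both cases (4.9) gives $|\kappa|\le C\beta/M$. Therefore $r\le C\beta h/M$ on $[\sigma_0-h,\sigma_0]$.

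By Lemma 4.3(1), $\rho(\sigma_0-h,h)\le C\beta h/M$. By (4.15), $r(t')\le C\beta h/M$. This contradicts (4.16) for large $M$. ∎

*End of the proof of Theorem 4.1.* Let $Y$ have length at most $\delta$, and put $\omega=D(T)$. By (4.7), we may assume that $\omega$ is positive and small. By (4.6), $L\ge c\omega$ on $[s,T]$.

Put $\theta=c_2\omega$ with $c_2$ small, and $T'=T-2\theta$. If $T'\le s$, then $\omega\le2\delta$ and we are done. Otherwise $D(T')\ge\omega/2$. By Lemma 4.3(2), $(t,H)$ is not collapsing when $t\le T'$ and $H\le\theta$.

Since $L$ is monotone, $[s,T']$ splits, up to endpoints, into $O(\log(1/\omega))$ stages and an initial interval on which $L>\varepsilon c_0^2$. On the initial interval, (4.14) holds with $h=c_0$. We claim that, on each of these intervals $(s_1,s_2)$,

$$D(s_2)\le\omega^{-C}D(s_1).\tag{4.17}$$

First consider a subinterval of length $O(h)$. This case includes the whole initial interval. Cover it by $O(\log(1/\omega))$ consecutive intervals of length
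$$H\asymp\max\big\{\theta,\ \min(h,\,s_2-t)\big\},$$
on each of which $(t,H)$ is not collapsing. This is possible by (4.14). By Lemma 4.3(3), $d(\cdot,H)$ grows by a bounded factor on each interval, and adjacent values of $H$ are comparable. Since $D\le d\le CD/\theta$, the function $D$ grows by a factor of at most $\omega^{-C}$.

It remains to treat $[t_1,s_2-6h]$, where $t_1=s_1+h$, in a stage longer than $10h$. A bound for $R$ on $[t_1,t']$ extends to $[t_1,t'+H]$ at the cost of a factor $M$, by Lemma 4.5 with
$$H=\min\{t'-t_1,\ c_0,\ (s_2-t')/6\}.$$
Starting from $t'=t_1+h$, we reach $s_2-6h$ in $O(\log(1/\omega))$ steps. Moreover, by (4.15) and since $(t_1,\theta)$ is not collapsing,
$$\bar R(t_1,h)\le C\rho(t_1,h)\le C\theta^{-2}d(t_1,\theta)\le\omega^{-C}D(t_1).$$
So $R\le\omega^{-C}D(t_1)$ on $[t_1,s_2-6h]$, and (4.4) completes the proof of (4.17).

Multiplying the inequalities (4.17), we get $\omega/2\le\delta\,\omega^{-C\log(1/\omega)}$. Thus $\log(1/\delta)\le C\log^2(1/\omega)$, which is the desired estimate. ∎

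## 5. Two examples

### 5.1. Optimality of the modulus

We first work with the planar problem for $b=(-t,1)$ and $f=0$. In the variables defined by $y=(x-tv,v)$, the dynamics is $x'=v$, $v'=\alpha$, and the equation is $W_t+vW_x+\frac12W_v^2=0$.

Fix $n\ge2$, and put
$$H=\frac{T}{2(n+1)},\qquad t_j=\frac T2+jH,\qquad\sigma_j=2^{-j-1}H.$$
We shall choose $0=k_0<k_1<\dots<k_n$ and constants $c_j$, with $c_0=0$. Consider the affine solutions
$$\varphi_j=a_j(t)v-k_jx-\tfrac12\int_{t_j}^ta_j^2+c_j,\qquad a_j(t)=k_j(t-t_j).$$
Along a curve with acceleration $\alpha$, we have $\frac{d}{dt}\varphi_j=a_j(\alpha-a_j/2)$.

Define curves $z^1,z^2$ on $[t_0,T]$, starting from $(0,\eta_0)$ and $(0,0)$ respectively, where $\eta_0>0$. The acceleration of $z^i$ is initially zero, and it switches from $a_{j-1}/2$ to $a_j/2$ at time $t_j+i\sigma_j$. We choose $k_j$ and $c_j$ so that $\varphi_j(z^i)$ vanishes at this time, for $i=1,2$. It then remains zero until the next switch.

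Once both curves have made the $j$-th switch, their difference is $\eta_j(t-t_j,1)$ for a constant $\eta_j$. Assume inductively that $\eta_j>k_j\sigma_{j+1}^2$, which holds for $j=0$. Write $\sigma=\sigma_{j+1}$ and $\Delta=k_{j+1}-k_j$. At time $t_{j+1}+s$ we have $a_{j+1}-a_j=\Delta s-k_jH$. So the two conditions read

$$c_{j+1}-k_{j+1}x^i(t_{j+1})=\tfrac12k_{j+1}\int_0^{i\sigma}s(\Delta s-k_jH)\,ds,\qquad i=1,2.\tag{5.1}$$

They are solved by a suitable $c_{j+1}$ if
$$\eta_jH=\tfrac76\Delta\sigma^3-\tfrac34k_jH\sigma^2.$$
This defines $\Delta$. The induction hypothesis gives $\Delta\sigma>\frac32k_jH$. Hence
$$\eta_{j+1}-\eta_j=\tfrac34\Delta\sigma^2-\tfrac12k_jH\sigma\in\big[\tfrac5{12}\Delta\sigma^2,\ \tfrac34\Delta\sigma^2\big].$$
It follows that $\eta_{j+1}\ge\frac5{12}k_{j+1}\sigma^2>k_{j+1}\sigma_{j+2}^2$, which closes the induction. Since $\Delta\sigma^3\ge\frac67\eta_jH$, we also have $\eta_{j+1}\ge2^j\eta_j$.

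We check that $\varphi_{j+1}\ge0$ along both curves.

- Before $t_{j+1}$ it is nonincreasing, because $a_{j+1}\le0\le\alpha$.
- At $t_{j+1}$ it is positive, by (5.1) and $\Delta\sigma>\frac32k_jH$.
- It then increases, and decreases to zero at the switch.
- After the following switch it is nondecreasing, because $2\alpha\ge a_{j+1}\ge0$.

So $V=\min_j\varphi_j$ vanishes along the curves. When the acceleration is $a_j/2$, both $\varphi_0=0$ and $\varphi_j$ are active. Thus $z^1$ and $z^2$ are characteristics of $V$.

The numbers $k_j$ and $\eta_j$ are proportional to $\eta_0$. We normalize $k_n=\lambda$, a small constant independent of $n$. Then $\eta_n-\eta_0\le T^2\lambda$ and $\eta_n\ge2\eta_0$, so that

$$\eta_0\le C\,2^{-n(n-1)/2},\qquad\eta_n\ge c\,n^{-2}4^{-n}.\tag{5.2}$$

The curves stay within $C\lambda$ of the origin, and $V(\cdot,t_0)$ is $C\lambda$-Lipschitz.

To realize $V$ as a value function, put $Q=\int_0^{t_0}b\otimes b$ and
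$$W_0(y)=\sup_{y'}\big\{V(y',t_0)-\tfrac12Q^{-1}(y-y')\cdot(y-y')\big\}.$$
This function is concave and $C\lambda$-Lipschitz. Its Hessian is bounded by $|Q^{-1}|$, and $|W_0(0)|\le C\lambda$. The quadratic term is the least cost of steering $y$ to $y'$ in time $t_0$. By concavity of $V$, (3.2) gives $W=V$ at time $t_0$, and hence at later times.

Now mollify $W_0$. By uniqueness and the closure property, for a fine enough mollification $W_{0,n}$, the characteristics from the same two points end at distance at least $\eta_n/2$.

Finally, let $0\le\chi\le1$ be a smooth radial cutoff on $\mathbb R^2$, equal to $1$ on $B_1$ and supported in $B_2$. Put
$$\ell(v)=-\tfrac12\chi(0,v)v^2,\qquad g(x,v)=\sum_{n\ge2}(\chi W_{0,n})(x-5n,-v).$$
These data are smooth and satisfy (H), and $|g|\le C\lambda$. The function $\frac12v^2+\ell$ is nonnegative and vanishes for $|v|\le1$. So for $|v|\le1$, optimal controls have $L^2$ norm at most $C\sqrt\lambda$. In the planar problem, optimal controls are bounded by $C\lambda$.

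For small $\lambda$, the time-reversed value function $w$ therefore coincides with a translate of the $n$-th planar solution on a neighbourhood of $(5n,0)$ of fixed size, for all times. Choosing $n$ of order $\sqrt{\log(1/\delta)}$ in (5.2) proves Theorem 2.1(3).

### 5.2. Branching for $N\ge2$

The idea is to use a shock in the variable $v_1$ to confine the characteristics to a hyperplane, on which $u$ can be prescribed.

Put $\theta=t-t_0$ and $\chi=\theta v_2-3x_2$. For $\kappa=\pm1$, prescribe the value $\theta/2+\kappa\chi$ on $\{v_1=0\}$. On this hyperplane, the Hamilton–Jacobi equation with $\ell=0$ becomes
$$(\partial_{v_1}u)^2=1-4\kappa v_2+|v|^2-\theta^2.$$
Near the origin, both choices of the square root give a noncharacteristic Cauchy problem. We obtain four smooth local solutions $u_1,\dots,u_4$. Put $U=\min_iu_i$.

*Realization as a value function.* Fix a small $\theta_0>0$ and take $t_0=T-\theta_0$. Let $c(z,\theta;z')\ge0$ be the least cost $\int(\frac12|v'|^2+\frac12|v|^2)$ of joining $(z,\theta)$ to $(z',\theta_0)$. This problem is strictly convex, so an extremal is determined by its endpoints and depends continuously on them.

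The integral curves of $(v,-D_vu_i)$ from $(0,0)$ are extremals with different costates. So their endpoints $z_i^*$ are distinct. Along any curve in the domain of $u_i$,
$$\int\big(\tfrac12|v'|^2+\tfrac12|v|^2\big)+u_i(z',\theta_0)=u_i(z,\theta)+\tfrac12\int|v'+D_vu_i|^2.$$
Choose small disjoint balls $B_i$ centred at $z_i^*$. For $(z,\theta)$ near the origin and $z'\in B_i$, it follows that
$$c(z,\theta;z')+u_i(z',\theta_0)\ge u_i(z,\theta),$$
with equality exactly at the endpoint of the integral curve from $(z,\theta)$.

Take cutoffs $0\le\chi_i\le1$, supported in $B_i$ and equal to $1$ near $z_i^*$, and put
$$g=1+\sum_i\chi_i\big(u_i(\cdot,\theta_0)-1\big).$$
Then $c(0,0;\cdot)+g$ is nonnegative, vanishes exactly at the points $z_i^*$, and is at least $1$ outside the balls. By continuity, $u=U$ in a neighbourhood of $(z,\theta)=(0,0)$.

*The characteristics.* We work in this neighbourhood. Where $v_1\ne0$, the active functions have $\partial_{v_1}u_i$ close to $-\operatorname{sign}v_1$. So, backward in time, $|v_1|$ decreases at rate at least $\frac12$, and it stays zero once it vanishes.

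On $\{v_1=0\}$ we have $U=\theta/2-|\chi|$, and both signs of $\partial_{v_1}u_i$ are active. So the characteristics contained in this hyperplane are exactly the solutions of
$$x'=v,\qquad v_2'\in\theta\operatorname{Sign}\chi,\qquad v_j'=0\quad(j\ne2),$$
where $\operatorname{Sign}0=[-1,1]$. Along them,

$$\chi'\in\theta^2\operatorname{Sign}\chi-2v_2.\tag{5.3}$$

In particular, every $c\in[-1,1]$ gives a characteristic with

$$v_1=0,\qquad v_2=c\,\theta^2/2,\qquad x_2=c\,\theta^3/6.\tag{5.4}$$

Fix a small $\theta_1>0$, and follow a characteristic backward from a point of a very small ball $O$ about $z=0$, at $\theta=\theta_1$. It quickly reaches $\{v_1=0\}$. Since $|2v_2|<\theta^2$ there, (5.3) shows that it then quickly reaches $\{\chi=0\}$.

From then on $\theta v_2'=2v_2$, so it follows (5.4) with some $|c|<1$, down to $\theta=0$. There $v_1=v_2=x_2=0$. It can be continued to $\theta=-\theta_1$ by (5.4) with any $c\in[-1,1]$, and then down to $t=0$.

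On a nonempty open subset of $O$, one of the $u_i$ is strictly the smallest. The optimal trajectories from this subset are the integral curves of the smooth field $(v,-D_vu_i)$. Their endpoints at time $T$ form an open set $\mathcal O$. This proves Theorem 2.2(1).

For point 2, start at $\theta=0$ from $x_2=\mp\epsilon$, with all the other coordinates zero. Every backward characteristic has $v_1=0$, $v_2=\pm\theta^2/2$ and, by (5.3), $\chi\equiv\pm3\epsilon$. At $\theta=-\theta_1$ the two values of $v_2$ differ by $\theta_1^2$, however small $\epsilon$ is. This proves Theorem 2.2(2), with $t=t_0$ and $s=t_0-\theta_1$.

## 6. Proof of the main results

*Proof of Theorems 2.1 and 2.2.* Assumptions (H) are invariant under translations in $x$, so in Theorem 2.1 we may assume that $x=0$. The characteristics considered then stay in a ball that depends only on $T,C_0,V$. Points 1 and 2 follow from the reduction in Section 3 and from Theorem 4.1. Point 3 was proved in Section 5.1, and Theorem 2.2 in Section 5.2. ∎

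*Proof of Corollary 2.1.* By the superposition principle [3, Theorem 8.2.1], a relaxed solution is the family of time marginals of a probability measure on characteristics. Conversely, the marginals of a probability measure on uniformly bounded characteristics form a relaxed solution. Indeed, take for $-\beta$ the conditional mean of the acceleration given $(z,t)$, and use the convexity of $D_v^+u$.

For $N=1$, the assertion on relaxed solutions now follows from Theorem 2.1(1). For $N\ge2$ and $c\in[-1,1]$, select measurably, for each terminal point in the support of $\nu_T$, a characteristic that obeys (5.4) on $[-\theta_1,0]$. Different values of $c$ give different marginals at $\theta=-\theta_1$.

By [1, Section 4.1], the functions $u^\sigma$ are uniformly semi-concave, satisfy $|D_vu^\sigma|\le C(1+|v|)$, and converge to $u$ locally uniformly. So, if $\sigma\to0$ and $z_\sigma\to z$, the curves $\Psi^\sigma_{\cdot,t}(z_\sigma)$ are relatively compact. By the closure property, their limit points are characteristics through $z$.

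For $N=1$, uniqueness gives locally uniform convergence. For the data of Theorem 2.2, a locally uniform limit of the continuous maps $\Psi^\sigma_{s,t}$ would contradict point 2 of that theorem. ∎
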